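# A Conditional Near-Log-Squared Lower Bound for Min-Sum Set Cover with Out-Forests on Unrelated Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Parallel Min-Sum Set Cover, $k$ sets are scheduled on parallel machines so as to minimize the total covering time of the elements. Szyfelbein gave an $\mathcal O(\log k)$-approximation for identical machines with out-forest precedence constraints. We show that on unrelated machines no $\mathcal O(\log^{2-\epsilon}k)$-approximation exists for any fixed $\epsilon>0$, even in quasi-polynomial time, unless NP has deterministic quasi-polynomial-time algorithms. This holds even if every set contains at most one element and takes one unit of time on a single dedicated machine. For costs in $\{1,\infty\}$ the exponent 2 is tight: we give a deterministic quasi-polynomial-time $\mathcal O(\log^2k)$-approximation. For arbitrary costs the same algorithm has ratio $\mathcal O(\log^3k)$.

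## 1 Introduction

Suppose that a town is being connected to a fibre network. The candidate cable segments form a forest, and a segment can be laid only after the one that feeds it. Each segment serves some households, and a household may be reachable along several routes. Several crews work at the same time, but their equipment differs, so not every crew can lay every segment. We want the average household to be connected as early as possible. This is Parallel Min-Sum Set Cover (PMSSC) on unrelated machines with out-forest precedence constraints.

Szyfelbein [16] introduced PMSSC and treated these two features separately. For $k$ sets and $n$ elements, he obtained a constant ratio on unrelated machines without precedence constraints, and $\mathcal O(\log k)$ on identical machines with out-forests. He also excluded $\mathcal O(\log^{1-\epsilon}n)$ for out-forests on one machine, unless NP has zero-error quasi-polynomial-time algorithms. Without precedence constraints, unrelated machines cost only a constant factor, so one may hope to extend the $\mathcal O(\log k)$ guarantee to them. We show that, under a standard complexity assumption, almost a whole second logarithm must be lost.

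### 1.1 Our results and techniques

Our main result (Theorem 2) concerns PMSSC on unrelated machines with out-forests. It rules out deterministic quasi-polynomial-time algorithms with ratio

- $\mathcal O(\log^{2-\epsilon}k)$ for any fixed $\epsilon>0$, unless $NP\subseteq DTIME(2^{\operatorname{poly}(\log N)})$;
- $o(\log^2k/(\log\log k)^7)$, unless $NP\subseteq\bigcap_{\delta>0}DTIME(2^{N^\delta})$.

In the hard instances every set has unit cost on one prescribed machine, so there is no assignment decision to make. The previous lower bounds that we know of for this problem are at most logarithmic.

The reduction, given in Section 3, composes a Label Cover instance with itself along a tree. If the formula is unsatisfiable, then over $h$ consecutive levels some machine accumulates a normalized load of order $h^2$. This growth mechanism is due to Carlson, Makarychev and Mosenzon [2], who used it for shortest paths with vector costs. Applying it to schedules raises three difficulties.

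1. A set occupies only one machine, so a cost vector must become a chain of sets. The length of this chain could dominate the schedule. We therefore let each machine inspect a window of earlier levels and ignore the last $h$. This makes loads much larger than chain lengths.
2. A path picks one label per vertex. A schedule may pick many, develop each only slightly, and abandon half of the elements. We find a window in which the schedule cannot spread itself thinly, and analyse a potential that charges for spreading.
3. Small loads and short chains do not guarantee a short schedule. For satisfiable formulas we construct an explicit collision-free pipeline.

In Section 4 we give a quasi-polynomial-time algorithm with ratio $\mathcal O(\log^2k)$ for costs in $\{1,\infty\}$, and $\mathcal O(\log^3k)$ for arbitrary costs. Thus, under the first assumption above, the best quasi-polynomial-time ratio for costs in $\{1,\infty\}$ has exponent exactly 2.

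### 1.2 Related Work

Feige, Lovász and Tetali [6] showed that 4 is the best ratio for Min-Sum Set Cover, unless $P=NP$. Precedence constraints on one machine were studied in [13, 17]. With out-forests the problem is close to Group Steiner Tree on trees [7]. The lower bound of [16] goes through group latency [3] and rests on the work of Halperin and Krauthgamer [9]. The idea of composing Label Cover along a tree is theirs.

For shortest paths with vector costs and the $\ell_\infty$ objective, Li, Xu and Zhang [11] gave a log-squared approximation in quasi-polynomial time, and [2] proved a nearly matching conditional lower bound. Our algorithm applies the tree-labelling LP and rounding of Dinitz, Kortsarz and Li [4], which build on [8], to labels that record a machine and a time interval.

When all jobs must be executed, scheduling on unrelated machines with forest constraints has polylogarithmic approximations [10]. Job shops, which correspond to chains on dedicated machines, have a conditional, nearly logarithmic lower bound [12].

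### 1.3 Motivation and Applications

Dedicated machines and out-forests occur together in two applications suggested in [16].

1. **Software testing.** Tests share a tree of build steps, and many steps require a particular device.
2. **Repairs after an outage.** A radial grid is restored outward from its substations, and each repair requires a crew with the right qualification.

## 2 Preliminaries

An instance of PMSSC has a universe $\mathcal U$ of $n$ elements with positive integer weights $w$, an indexed family $\mathcal S$ of $k\ge2$ subsets covering $\mathcal U$, and $m$ machines. As in the reduction of [16], members of $\mathcal S$ may be empty or equal. Processing $S$ on machine $j$ takes time $c(S,j)\in\{1,2,\dots\}\cup\{\infty\}$, and every set has some finite cost. An instance is *dedicated* if every set has cost 1 on one machine and $\infty$ on all others.

Under *out-forest* constraints every set has at most one direct predecessor, which must finish before the set starts. An *assignment* $\mathcal F$ is a non-preemptive schedule of some of the sets that obeys these constraints. We write $\operatorname{cov}(\mathcal F)$ for the union of its sets and $C_{\max}(\mathcal F)$ for its makespan.

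The *covering time* of an element is the earliest finish time of a set containing it. PMSSC asks for an assignment that covers $\mathcal U$ and minimizes the weighted sum of covering times. The Precedence-Constrained Parallel Densest Subfamily problem (PCPDS) asks for an assignment maximizing the *density* $w(\operatorname{cov}(\mathcal F))/C_{\max}(\mathcal F)$.

Logarithms are binary, and approximation algorithms are deterministic. We use the following standard form of Label Cover.

**Proposition 1 ([1, 5, 14]).** *There is a constant $\gamma>0$ with the following property. Given a 3-CNF formula of size $N$ and an integer $r\ge1$, one can construct in time $N^{\mathcal O(r)}$ a $15^r$-regular bipartite graph $(Z,E)$, a set $\Sigma$ of $7^r$ labels, and maps $\pi_{e,z}\colon\Sigma\to\{0,1\}^r$ for $z\in e\in E$. Say that a labelling $a\colon Z\to\Sigma$ satisfies $e=zz'$ if $\pi_{e,z}(a(z))=\pi_{e,z'}(a(z'))$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, every labelling satisfies at most a $2^{-\gamma r}$ fraction of them.*

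This is the $r$-fold repetition of the clause–variable game for 3SAT-5. It is made regular by first taking three copies of each clause and five copies of each variable.

## 3 Hardness on dedicated machines

We first prove a gap theorem with a free parameter $h$.

**Theorem 1.** *Let $h\ge32$ be a power of two. Given a 3-CNF formula of size $N$, one can construct in time $N^{\mathcal O(h\log^2h)}$ a number $T_0$ and a dedicated out-forest instance with unit weights, sets of size at most one, and $2^h\le n\le k$, such that:*

1. *if the formula is satisfiable, some assignment covers all elements by time $T_0$;*
2. *otherwise, every assignment covers fewer than $n/2$ elements by time $T_0\cdot h^2/(2048\log h)$.*

### 3.1 The construction

Apply Proposition 1 with $r=\lceil 9\log h/\gamma\rceil$, so that the soundness is at most $h^{-9}$. Put $A=30^r$ and $K=|Z|$. By taking disjoint copies of the graph we may assume $K\ge2A$. Identify $Z$ with $\{0,\dots,K-1\}$, and let $s(z)\in\{0,1\}$ be the side of $z$. Set
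$$R=2\log h,\qquad D=Rh,\qquad \Lambda=\frac{h^2}{512},\qquad T_0=2RK^h .$$
The deadline in part 2 of the theorem is then $\Lambda K^h$.

**Tests.** A *test* is a triple $\omega=(e,\xi,b)\in E\times\{0,1\}^r\times\{0,1\}$. A pair $(z,a)\in Z\times\Sigma$ *hits* it if
$$z\in e\quad\text{and}\quad\langle\xi,\pi_{e,z}(a)\rangle+s(z)\equiv b\pmod 2 .$$
Two properties follow directly.

- **(T1)** There are $KA$ tests, and every pair hits exactly $A$ of them.
- **(T2)** If a labelling $a^*$ satisfies all edges, every test is hit by exactly one pair $(z,a^*(z))$.

**Words.** A *word* of length $\ell$ is a sequence $v=((z_1,a_1),\dots,(z_\ell,a_\ell))$ of pairs. Its *skeleton* is $(z_1,\dots,z_\ell)$, and its *children* are its extensions by one pair. We use the words of lengths $2h\le\ell\le D$. Such a word consists of a *head* (the first $\ell-2h$ pairs), a *window* (the next $h$ pairs) and a *tail* (the last $h$ pairs).

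**Machines.** For every $2h\le\ell\le D$, every $\bar z\in Z^{\ell-2h}$ and all tests $\omega_1,\dots,\omega_h$, there is a machine $(\ell,\bar z,\omega_1,\dots,\omega_h)$ of *level* $\ell$. A word of length $\ell$ *uses* this machine if its head has skeleton $\bar z$ and, for every $i\in[h]$, the $i$-th pair of its window hits $\omega_i$. By (T1), there are $K^{\ell-h}A^h$ machines of level $\ell$, and every word uses $A^h$ machines.

**Sets.** For each word, create one set for every machine it uses, dedicated to that machine. These sets form a chain, in the lexicographic order of the machines. The last set in the chain of a word is the direct predecessor of the first set in the chain of each of its children. This defines an out-forest.

**Elements.** Let $\mathcal U=Z^D$. For a word of length $D$, the last set of its chain contains one element, namely its skeleton. All other sets are empty.

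The instance has size $N^{\mathcal O(rD)}=N^{\mathcal O(h\log^2h)}$ and can be built within this time. Moreover, $2^h\le n=K^D\le k$.

### 3.2 Satisfiable formulas

**Lemma 1.** *If a labelling $a^*$ satisfies all edges, then all elements can be covered by time $T_0$.*

*Proof.* Call a word *honest* if all its pairs have the form $(z,a^*(z))$. For each honest word $v$ with skeleton $(z_1,\dots,z_\ell)$, run its chain without pauses from time
$$t(v)=(\ell-2h)A^h+\sum_{i=1}^{\ell}z_i\,K^{\,i\bmod h}.$$
An honest child $v'$ of $v$ has $t(v')\ge t(v)+A^h$, so the precedence constraints hold.

Suppose that two distinct honest words use the same machine. They have the same length and the same head, and by (T2) the same window. Hence they use the same list of machines, and the shared machine has the same position in both chains. Their tails have different skeletons. The $h$ tail positions have distinct residues modulo $h$, so the two values of $t$ differ, by uniqueness of base-$K$ expansions. All start times are integers and all sets take unit time, so the two sets do not overlap.

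Every element is the skeleton of an honest word. Each residue occurs at most $R$ times in the sum defining $t(v)$, so every chain ends by
$$DA^h+R(K^h-1)\le R\,(hA^h+K^h)\le2RK^h .$$
The last step uses $K\ge2A$. ∎

### 3.3 Unsatisfiable formulas

Suppose that the formula is unsatisfiable, but some assignment covers at least $n/2$ elements by time $\Lambda K^h$. We derive a contradiction.

Call a word *finished* if its chain is completed by that time. Every prefix of a finished word of length at least $2h$ is finished. Also,
$$\text{every machine is used by at most }\Lambda K^h\text{ finished words.}\tag{1}$$

Let $x_i$ be the number of finished words of length $i$, divided by $K^i$. The coverage assumption gives $x_D\ge1/2$. Summing (1) over the machines of level $i$ gives $x_iK^iA^h\le\Lambda K^h\cdot K^{i-h}A^h$, that is, $x_i\le\Lambda$.

**Lemma 2.** *There is $\ell\in[8h,D]$ such that $x_\ell\ge1/2$ and $x_i\le4x_\ell$ for all $\ell-2h\le i\le\ell$.*

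*Proof.* Choose $\ell\in[2h,D]$ maximizing $x_\ell2^{\ell/h}$. Comparison with $D$ gives $x_\ell\ge x_D\ge1/2$ and $x_\ell2^{\ell/h}\ge2^R/2=h^2/2$. Since $x_\ell\le h^2/512$, we get $\ell\ge8h$. Comparison with $i$ gives $x_i\le2^{(\ell-i)/h}x_\ell\le4x_\ell$. ∎

Fix this $\ell$ and put $\ell_0=\ell-2h$. We will find a machine of level $\ell$ that violates (1).

Let $v$ be a finished word of length $i\in[\ell_0,\ell_0+h]$. Its *mass* $\mu(v)$ is the number of finished words of length $\ell$ extending $v$, divided by $K^{\ell-i}$. Its *net mass* $q(v)$ subtracts a charge $\tau=1/(8h)$ for every intermediate word. Precisely, $q(v)=\mu(v)$ if $i=\ell_0+h$, and otherwise
$$q(v)=\frac1K\sum_{v'\text{ finished child of }v}\max\{0,\;q(v')-\tau\}.\tag{2}$$
The mass satisfies the same recurrence with $\tau=0$. Hence $0\le q(v)\le\mu(v)$.

Let $\bar q_i$ be the total net mass of the finished words of length $i$, divided by $K^i$. Then $\bar q_{\ell_0+h}=x_\ell$, and (2) gives $\bar q_i\ge\bar q_{i+1}-\tau x_{i+1}$. By Lemma 2,
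$$\bar q_{\ell_0}\ge x_\ell-4\tau h\,x_\ell=x_\ell/2\ge1/4 .$$
So we can fix $\bar z\in Z^{\ell_0}$ such that the finished words with skeleton $\bar z$ have total net mass at least $1/4$.

Consider a sequence of tests $\bar\omega=(\omega_1,\dots,\omega_i)$ with $0\le i\le h$. Let $V(\bar\omega)$ be the set of finished words of length $\ell_0+i$ whose skeleton begins with $\bar z$ and whose last $i$ pairs hit $\omega_1,\dots,\omega_i$, respectively. Define
$$M(\bar\omega)=\sum_{v\in V(\bar\omega)}\mu(v),\qquad Q(\bar\omega)=\sum_{v\in V(\bar\omega)}q(v).$$
If $i=h$, then $K^hM(\bar\omega)$ counts the finished words that use the machine $(\ell,\bar z,\bar\omega)$. If $i<h$, then by (T1), $M(\bar\omega)$ is the average of $M(\bar\omega,\omega)$ over all tests $\omega$. Together with (1), this gives
$$Q(\bar\omega)\le M(\bar\omega)\le\Lambda\quad\text{for every }\bar\omega.\tag{3}$$
For the empty sequence we have $Q\ge1/4$.

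The next lemma shows that $Q$ can always be increased. If few children carry the net mass, some test splits them unevenly. If many children carry it, we recover many charges $\tau$ by moving down one level.

**Lemma 3.** *Let $\bar\omega$ have length less than $h$, and let $Q=Q(\bar\omega)\ge1/4$. Then some test $\omega$ satisfies*
$$Q(\bar\omega,\omega)\ge Q+\tfrac12h^{-1/3}Q^{2/3}.$$

*Proof.* Let $W$ be the set of finished children $v$ of words in $V(\bar\omega)$ that satisfy $q(v)>\tau$. Write $(z_v,a_v)$ for the last pair of $v$. For an edge $e$, put
$$W_e=\{v\in W:z_v\in e\},\qquad n_e=|W_e|,\qquad Q_e=\frac12\sum_{v\in W_e}(q(v)-\tau).$$
Every vertex lies in a $2/K$ fraction of the edges. So by (2), the average of $Q_e$ over all edges is $Q$.

For any $\xi$, the last pair of each $v\in W_e$ hits exactly one of $(e,\xi,0)$ and $(e,\xi,1)$. Hence (3) gives $\sum_{v\in W_e}q(v)\le2\Lambda$. In particular,
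$$Q_e\le\Lambda\qquad\text{and}\qquad n_e\le2\Lambda/\tau\le h^3 .$$

*Choosing the edge.* Call $e$ *consistent* if there are $v,v'\in W_e$ with $z_v\ne z_{v'}$ and $\pi_{e,z_v}(a_v)=\pi_{e,z_{v'}}(a_{v'})$. Every vertex $z$ lies in some edge, so its list $\{a_v:v\in W,\ z_v=z\}$ has at most $h^3$ labels. Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. Each consistent edge is satisfied with probability at least $h^{-6}$. By soundness, at most an $h^{-3}$ fraction of the edges is consistent.

These edges contribute at most $\Lambda h^{-3}=1/(512h)$ to the average of $Q_e$. Therefore some edge $e$ that is not consistent has
$$Q_e\ge Q-\frac1{512h}>0.\tag{4}$$

*Choosing $\xi$ and $b$.* For $y\in\{0,1\}^r$, let
$$f(y)=\sum_{v\in W_e:\ \pi_{e,z_v}(a_v)=y}(-1)^{s(z_v)}q(v).$$
By the definition of hitting,
$$Q(\bar\omega,(e,\xi,b))\ge\frac12\sum_{v\in W_e}q(v)+\frac{(-1)^b}{2}\sum_yf(y)(-1)^{\langle\xi,y\rangle}.\tag{5}$$
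Since $e$ is not consistent, all terms in a given $f(y)$ have the same sign. This and the Cauchy–Schwarz inequality give
$$\sum_yf(y)^2\ge\sum_{v\in W_e}q(v)^2\ge\frac{4Q_e^2}{n_e}.$$
By Parseval's identity, $\sum_yf(y)^2$ is the mean square, over $\xi$, of the last sum in (5). Choose $\xi$ for which that sum has absolute value at least $2Q_e/\sqrt{n_e}$, and choose $b$ to make its contribution positive. For $\omega=(e,\xi,b)$ we obtain
$$Q(\bar\omega,\omega)\ge Q_e+\frac{\tau n_e}{2}+\frac{Q_e}{\sqrt{n_e}}\ge Q_e+3\left(\frac{\tau Q_e^2}{8}\right)^{1/3}=Q_e+\frac34h^{-1/3}Q_e^{2/3}.$$
The second inequality is AM–GM, applied to $\tau n_e/2$ and two copies of $Q_e/(2\sqrt{n_e})$.

Finally, put $g=h^{-1/3}Q^{2/3}$. Since $Q\ge1/4$, the loss $1/(512h)$ in (4) is at most $Q/128$ and at most $g/128$. Hence
$$Q(\bar\omega,\omega)\ge Q-\frac g{128}+\frac34\cdot\frac{127}{128}\,g\ge Q+\frac g2.\qquad∎$$

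*Proof of Theorem 1.* Part 1 is Lemma 1. For part 2, let $\theta=h^{-1/3}/8$. Whenever $Q\ge1/4$, we have $\theta\le Q^{1/3}/4$, and so
$$(Q^{1/3}+\theta)^3\le Q+4\theta Q^{2/3}=Q+\tfrac12h^{-1/3}Q^{2/3}.$$
Thus each application of Lemma 3 increases $Q^{1/3}$ by at least $\theta$. Starting from the empty sequence, $h$ applications give $Q(\omega_1,\dots,\omega_h)>(h\theta)^3=\Lambda$. This contradicts (3). ∎

### 3.4 Main Results

**Theorem 2.** *Consider PMSSC on dedicated out-forest instances with unit weights and sets of size at most one.*

1. *For any fixed $\epsilon>0$, there is no quasi-polynomial-time $\mathcal O(\log^{2-\epsilon}k)$-approximation, unless $NP\subseteq DTIME(2^{\operatorname{poly}(\log N)})$.*
2. *There is no quasi-polynomial-time $o(\log^2k/(\log\log k)^7)$-approximation, unless $NP\subseteq\bigcap_{\delta>0}DTIME(2^{N^\delta})$.*

*Both statements also hold with $n$ in place of $k$.*

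*Proof.* In Theorem 1, the optimum is at most $nT_0$ for a satisfiable formula. Otherwise it exceeds $nT_0h^2/(4096\log h)$. An algorithm with ratio $o(h^2/\log h)$ therefore decides satisfiability once $h$ is large.

For part 1, assume $\epsilon<1$, and let $h$ be the least power of two above $(\log N)^{4/\epsilon}$. The instance has quasi-polynomial size, and $\log k=\mathcal O(h^{1+\epsilon/4}\log^2h)$. Hence
$$\log^{2-\epsilon}k=\mathcal O(h^{2-\epsilon/2}\log^4h)=o(h^2/\log h).$$

For part 2, suppose that the algorithm takes time $2^{\mathcal O(\log^CL)}$ on inputs of size $L$, where $C\ge1$. Fix $\delta>0$, and let $h$ be the least power of two above $N^{\delta/(2C)}$. Then $\log L=\mathcal O(h\log^3h)$ and $\log\log k\ge\log h$, so the ratio is $o(h^2/\log h)$. The total running time is $\mathcal O(2^{N^\delta})$. Since $\delta$ was arbitrary and 3SAT is NP-complete, the claim follows.

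The same calculations apply to $n$, because $2^h\le n\le k$. ∎

Infinite costs are not essential. Since $\Lambda K^h<K^D\le k$, the proof is unchanged if we replace $\infty$ by $k$.

Empty and repeated sets are not essential either, if weights and sets of size two are allowed. Add to every set a private element of weight 1, and give the original elements weight $k^2$. The optimum in the satisfiable case is then at most $k^2nT_0+k(T_0+k)\le2k^2nT_0$, so the gap shrinks by a factor of at most two.

## 4 A quasi-polynomial-time algorithm

We now show that the exponent in Theorem 2 cannot be raised. The greedy scheme of [16] reduces the task to PCPDS. We recall its histogram argument, which originates in [6], to confirm that it applies to our model.

**Lemma 4 ([16]).** *At most $n$ calls to an $\alpha$-approximation for PCPDS give a $4\alpha$-approximation for PMSSC with the same machines and precedence constraints.*

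*Proof.* Repeatedly call the algorithm on the uncovered elements, and start each assignment when the previous one ends. Sets that were already executed are left out. Let $R_i$ be the uncovered weight before call $i$, and let $L_i$ be the makespan returned. The cost is at most $\sum_iL_iR_i$.

Put $t_i=L_iR_i/(2\alpha(R_i-R_{i+1}))$. The sets finished by time $t_i$ in an optimal schedule form an assignment. By the density guarantee, they cover at most $R_i/2$ of the weight uncovered before call $i$. So elements of total weight at least $R_i/2$ have optimal covering time above $t_i$.

Lay out the elements as consecutive intervals of lengths $w(u)$, starting at 0, by non-increasing optimal covering time. On $(R_{i+1}/2,R_i/2)$ this time exceeds $t_i$. Hence $\mathrm{OPT}\ge\sum_it_i(R_i-R_{i+1})/2=\sum_iL_iR_i/(4\alpha)$. ∎

### 4.1 The linear program

We allow each set only on its $k$ cheapest machines. This loses nothing: if a set runs elsewhere, one of those $k$ machines is unused, and the set can move there. After deleting useless machines, $m\le k^2$.

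Let $\mathcal F^*$ be optimal for PCPDS, and guess a power of two $B$ with $B/2<C_{\max}(\mathcal F^*)\le B$. Divide time into *slots* of length $\eta=\lceil B/(2k)\rceil$, and round every cost up to a whole number of slots. Put $T=\lfloor2B/\eta\rfloor\le4k$.

The assignment $\mathcal F^*$ fits into slots $1,\dots,T$. To see this, keep its order on every machine and start each set as early as possible. If $\eta=1$, no cost changes. Otherwise, rounding adds at most $k\le B/\eta$ slots.

**States.** Build the centroid decomposition of the precedence forest, viewed as an undirected graph. That is, in each component remove a vertex that leaves pieces of at most half the size, and recurse on the pieces. Adding a dummy root gives a tree $\mathcal T$ of height $H\le1+\log k$. Every set and its direct predecessor lie on a common root-to-leaf path of $\mathcal T$.

A *label* of a set either omits it, or *places* it on a machine during an interval of slots in $[T]$ of the appropriate length. A *state* $\rho$ consists of a node of $\mathcal T$ and labels for all sets on the path from the root to that node. These labels must be consistent: if a placed set and its direct predecessor are both on the path, then the predecessor is placed in earlier slots. There are at most $(k+1)(mT+1)^H=k^{\mathcal O(\log k)}$ states.

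Write $\emptyset$ for the state at the dummy root, and $\sigma\succeq\rho$ if $\sigma$ equals or extends $\rho$. For a child $S$ of the node of $\rho$, let $\operatorname{ext}(\rho,S)$ be the set of states at $S$ that extend $\rho$. A state *occupies* $(j,t)$ if its last set is placed on machine $j$ during slot $t$. It *covers* $u$ if its last set is placed and contains $u$.

We use non-negative variables $x_\sigma$ and $y_{u,\sigma}$, where $y_{u,\sigma}=0$ unless $\sigma$ covers $u$:
$$\begin{aligned}
\max\quad&\sum_uw(u)\sum_\sigma y_{u,\sigma}\\
\text{s.t.}\quad&x_\emptyset=1,\qquad\sum_{\sigma\in\operatorname{ext}(\rho,S)}x_\sigma=x_\rho&&\forall\rho\text{ and each child }S\text{ of its node},\\
&\sum_{\sigma\succeq\rho,\ \sigma\text{ occupies }(j,t)}x_\sigma\le x_\rho&&\forall\rho,j,t,\\
&\sum_{\sigma\succeq\rho}y_{u,\sigma}\le x_\rho&&\forall\rho,u.
\end{aligned}$$
Denote the optimum by $\mathrm{LP}$. Every assignment within $T$ slots gives an integral solution, by crediting each covered element to one set. So $\mathrm{LP}\ge w(\operatorname{cov}(\mathcal F^*))$ for the correct $B$.

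**Sampling.** Discard the states with $x_\sigma=0$, and choose $\emptyset$. Whenever $\rho$ is chosen, independently for each child $S$ of its node, choose one $\sigma\in\operatorname{ext}(\rho,S)$ with probability $x_\sigma/x_\rho$. Each state $\sigma$ is then chosen with probability $x_\sigma$. The resulting *sample* obeys all precedence constraints, but its sets may overlap on machines.

The following is a form of the moment bound of [4, 8]. Put $\lambda=1/(2H+2)$.

**Lemma 5.** *Let numbers $g_\sigma\ge0$ satisfy $\sum_{\sigma\succeq\rho}g_\sigma x_\sigma\le x_\rho$ for all $\rho$. Let $X$ be the sum of $g_\sigma$ over the chosen states. Then $\mathbb E[e^{\lambda X}]\le1+2\lambda\,\mathbb E[X]$.*

*Proof.* Let $a_0=\lambda$ and $a_{d+1}=e^{a_d}-1$. Since $a\le e^a-1\le a/(1-a)$ for $0\le a<1$, we have $\lambda\le a_d\le1/(2H+2-d)$ for $d\le H+1$.

Condition on $\rho$ being chosen. Let $X_\rho$ be the contribution of the states $\sigma\succeq\rho$, and let $\mu_\rho\le1$ be its mean. We claim that if the node of $\rho$ has height at most $d$, then
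$$\mathbb E[e^{\lambda X_\rho}]\le e^{a_d\mu_\rho}\le1+a_{d+1}\mu_\rho .$$
The second inequality follows from convexity. The first is an equality for $d=0$. For $d\ge1$, independence and induction give
$$\mathbb E[e^{\lambda X_\rho}]\le e^{\lambda g_\rho}\prod_S\Bigl(1+a_d\sum_{\sigma\in\operatorname{ext}(\rho,S)}\frac{x_\sigma}{x_\rho}\mu_\sigma\Bigr)\le e^{a_d\mu_\rho}.$$
Now take $\rho=\emptyset$ and use $a_{H+1}\le2\lambda$. ∎

### 4.2 Rounding and scheduling

Take $2/\lambda$ independent samples. Let $Y$ be the weight of the elements they cover, and let $X_{j,t}$ count their placements on machine $j$ during slot $t$. Define
$$\Psi=\frac Y{\mathrm{LP}}-\frac1{220\,mT}\sum_{j,t}(1+\lambda)^{X_{j,t}}.$$
Steps 4 and 5 below remove overlaps in the manner of Shmoys, Stein and Wein [15].

**Algorithm 1: PCPDS on unrelated machines with out-forest constraints**

1. Try each power of two $B$ up to twice the sum of all finite costs.
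2. Solve the linear program. If $\mathrm{LP}=0$, skip this $B$.
3. By conditional expectations, find $2/\lambda$ samples with $\Psi\ge\mathbb E[\Psi]$.
4. Attach each placement to the slot in its interval whose number is divisible by the highest power of two.
5. Run stages $t=1,\dots,T$ one after another. In stage $t$, each machine executes its placements attached to $t$. Keep only the earliest-finishing copy of every set.
6. Return the densest assignment found.

**Theorem 3.** *For out-forest constraints, Algorithm 1 runs in time $k^{\mathcal O(\log k)}$ times a polynomial in the input size. It approximates PCPDS within $\mathcal O(\log^2k)$ for costs in $\{1,\infty\}$, and within $\mathcal O(\log^3k)$ for arbitrary costs.*

*Proof.* Consider the correct $B$. Fix an element $u$, and let $\mu=\sum_\sigma y_{u,\sigma}\le1$. Apply Lemma 5 with $g_\sigma=y_{u,\sigma}/x_\sigma$, so that $\mathbb E[X]=\mu$. Since $e^z\ge1+z+z^2/2$ for $z\ge0$, we get $\mathbb E[X^2]\le2\mu/\lambda$. By Cauchy–Schwarz, $\Pr[X>0]\ge\lambda\mu/2$. The samples together therefore cover $u$ with probability at least $1-e^{-\mu}\ge\mu/2$. Hence $\mathbb E[Y]\ge\mathrm{LP}/2$.

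Next apply Lemma 5 with $g$ the indicator of occupying $(j,t)$. This gives
$$\mathbb E[(1+\lambda)^{X_{j,t}}]\le(1+2\lambda)^{2/\lambda}\le e^4<55 .$$
It follows that $\mathbb E[\Psi]\ge1/4$.

To implement step 3, fix the random choices from the root downward. Both $(1+\lambda)^{X_{j,t}}$ and the indicator that $u$ is uncovered are products of fixed factors over the chosen states. Their conditional expectations can thus be computed by one bottom-up pass over the states for each sample. This proves the bound on the running time.

The samples found have $\Psi\ge1/4$, so $Y\ge\mathrm{LP}/4$. A placed set and its predecessors in the same sample form an assignment within $T$ slots. Each placed set therefore has weight at most $\mathrm{LP}$, and $Y\le k\cdot\mathrm{LP}$. Since $\Psi\ge0$, we get $(1+\lambda)^{X_{j,t}}\le220\,mTk$, and so
$$\Gamma:=\max_{j,t}X_{j,t}=\mathcal O(\lambda^{-1}\log k)=\mathcal O(\log^2k).$$

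Within a sample, the interval of a predecessor comes before that of its successor, so it is attached to an earlier stage. Step 5 thus produces a valid assignment, covering weight $Y$. In each stage, a machine executes at most $\Gamma$ sets. For costs in $\{1,\infty\}$, the makespan is therefore at most $\Gamma T\le2\Gamma B$.

For arbitrary costs, let $2^{\nu(t)}$ be the highest power of two dividing $t$. An interval attached to $t$ contains neither of $t\pm2^{\nu(t)}$, so it has fewer than $2^{\nu(t)+1}$ slots. The makespan is at most
$$\Gamma\eta\sum_{t=1}^T2^{\nu(t)+1}\le2\Gamma\eta T(1+\log T)=\mathcal O(\Gamma B\log k).$$
Both ratios follow from $Y\ge w(\operatorname{cov}(\mathcal F^*))/4$ and $B<2C_{\max}(\mathcal F^*)$. ∎

Lemma 4 and Theorems 2 and 3 give the following.

**Corollary 1.** *PMSSC on unrelated machines with out-forest constraints has quasi-polynomial-time approximations with ratio*

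- *$\mathcal O(\log^2k)$ for costs in $\{1,\infty\}$, where the exponent 2 is optimal unless $NP\subseteq DTIME(2^{\operatorname{poly}(\log N)})$;*
- *$\mathcal O(\log^3k)$ for arbitrary costs.*

## 5 Conclusions and open problems

Unless NP has quasi-polynomial-time algorithms, out-forest constraints separate the two machine models of [16]. Identical machines admit ratio $\mathcal O(\log k)$, while dedicated machines with unit costs do not admit $\mathcal O(\log^{2-\epsilon}k)$ for any fixed $\epsilon>0$.

Two questions remain open. Our matching algorithm takes quasi-polynomial time, and we do not know whether $\mathcal O(\log^2k)$ is attainable in polynomial time for costs in $\{1,\infty\}$. For arbitrary costs, our bounds leave the exponent between 2 and 3. The algorithm loses the third logarithm only in step 5, where long and short sets are scheduled without preemption.
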